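\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Sp}{\mathbb S^2}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{H.S.}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\ii}{\mathrm i}

\begin{document}
\title{How Many Needlet Coefficients of a Spherical Poisson Field\\ Can Be Asymptotically Independent?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many of the roughly $B^{2j}$ needlet coefficients of a spherical Poisson field at scale $j$ can be jointly approximated, in the smooth distance $d_2$, by independent standard Gaussian variables. Suppose that the field has a positive Lipschitz density and at least $B^{6j}$ expected points. With the best choice of window and centres, the answer is $B^{2j}j^{-1+o(1)}$. If the same centres must serve for every positive density in a H\"older class of exponent less than one, it drops to $B^{2j}j^{-2+o(1)}$. The first order is attained by a window whose correlation function nearly vanishes at the distances of a lattice. The matching upper bound rests on a stable form of the Guth--Katz distinct distances theorem, which we prove: $N$ points of the unit disc that are $\delta$-separated determine at least $c_\eps N^{1-\eps}$ distances that are $\delta^{A(\eps)}$-separated.
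\end{abstract}

\section{Introduction}

This paper determines, up to a factor $j^{o(1)}$, the largest dimension in which a vector of needlet coefficients of a Poisson field at scale $j$ can be close to a Gaussian vector with independent components. The answer depends on the smoothness of the intensity. For Lipschitz intensities, it is governed by the number of distinct distances that a planar set must determine.

\subsection{Motivation and overview}

Needlets \cite{NPW} are spherical wavelets, each of which is radial about its centre and band-limited. Their coefficients are nearly uncorrelated when the centres are far apart, a fact first exploited for Gaussian fields in \cite{BKMP}. Durastanti, Marinucci and Peccati \cite{DMP} studied the coefficients of a Poisson field, with a view to simultaneous tests for point sources in cosmic ray data. Starting from the Stein--Malliavin inequality of \cite{PZ}, they proved in \cite[Theorem 5.5]{DMP} that, for $d$ evenly spread centres, $R$ expected points and any fixed $\tau\ge2$, the distance to $d$ independent standard Gaussians is at most
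\begin{equation}\label{e:dmp}
\frac{C_\tau\,d}{(1+B^j/\sqrt d)^{\tau}}+\frac{C_\tau\,d\,B^j}{\sqrt R}.
\end{equation}
Their approach was extended to nonlinear statistics in \cite{BDMP} and to shrinking bandwidths in \cite{CD}.

The second term in \eqref{e:dmp} disappears as data accumulate. The first, which bounds the covariances, does not. It tends to zero if $d\le B^{(2-\eps)j}$, and \cite[Remark 5.8]{DMP} observes that independence is not to be expected when $d$ is of order $B^{2j}$. With the subexponentially localized needlets of Ivanov, Petrushev and Xu \cite{IPX}, the same argument reaches $d=B^{2j}j^{-2-o(1)}$. Since a band-limited function cannot decay exponentially, one might take this to be the limit. We show that it is not, and we locate the limit. We know of no earlier quantitative upper bound of this kind on $d$.

\subsection{Main contributions}

Fix $B>1$ and a needlet window $b$ (see Section \ref{ss:back}). Let $N_j$ be a Poisson measure on $\Sp$ with intensity $R_jf(x)\,dx$. Throughout, a \emph{density} is a probability density $f$ with $\zeta_1\le f\le\zeta_2$ for some $\zeta_1,\zeta_2>0$. For a finite set $\Xi_j\subset\Sp$, let $\widetilde\beta_j$ be the vector of the needlet coefficients of $N_j$ at scale $j$ with centres in $\Xi_j$, each standardized to mean zero and variance one. Let $Z_j$ be a standard Gaussian vector of dimension $|\Xi_j|$. We use the distance of \cite{PZ,DMP},
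\[
d_2(X,Y)=\sup\big\{|Eg(X)-Eg(Y)|:\ g\in C^2,\ |\nabla g|\le1,\ \|\mathrm{Hess}\,g\|_{op}\le1\big\}.
\]

\begin{theorem}\label{t:main}
\textup{(i)} Let $b$ be any window, let $f$ be a H\"older continuous density, and let $R_j\ge B^{2j}$. If $d_2(\widetilde\beta_j,Z_j)\to0$, then for every $\eps>0$
\[
|\Xi_j|=O\big(B^{2j}j^{-1+\eps}\big).
\]
\textup{(ii)} There are a window $b$, a choice of needlet cubature points, and subsets $\Xi_j$ of these points with
\[
|\Xi_j|\approx\frac{B^{2j}}{j\log^6j},
\]
such that for every Lipschitz density $f$ and all large $j$
\[
d_2(\widetilde\beta_j,Z_j)\le C\Big(\frac1{\log^3j}+\frac{|\Xi_j|B^j}{\sqrt{R_j}}\Big).
\]
In particular, $d_2(\widetilde\beta_j,Z_j)\to0$ if $R_j\ge B^{6j}$.
\end{theorem}

Part (i) assumes nothing about the position of the centres. The condition $R_j\ge B^{2j}$ says that the effective sample size of \cite[Remark 4.3]{DMP} is at least one. In part (ii), the window and the centres do not depend on $f$. The next result shows that no H\"older exponent below one would allow this.

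\begin{theorem}\label{t:rough}
\textup{(i)} Let $b$ be any window, $0<\gamma<1$ and $R_j\ge B^{2j}$. If one sequence $(\Xi_j)$ gives $d_2(\widetilde\beta_j,Z_j)\to0$ for every $\gamma$-H\"older density, then $|\Xi_j|=O(B^{2j}j^{-2})$.

\textup{(ii)} For the window of Theorem \ref{t:main}\textup{(ii)} and suitable cubature points, there are subsets $\Xi_j$ with $|\Xi_j|\approx B^{2j}/(j^2\log^6j)$ such that $d_2(\widetilde\beta_j,Z_j)\to0$ for every density, provided $R_j\ge B^{6j}$.
\end{theorem}

Theorem \ref{t:rough}(ii) is the combination of \cite{DMP} and \cite{IPX} mentioned above. We include it for comparison.

The exponents can be understood as follows. Measure lengths in units of $B^{-j}$. Typical correlations have to be exponentially small in $j$, and localization achieves this only beyond distance about $j$. Spacing the centres that far apart gives $B^{2j}/j^2$ of them. However, the correlation is a function of the distance, and it may have about $j$ zeros in $[0,j]$. A square lattice of spacing $a$ has at most $(j/a)^2$ distances in this interval. So there are enough zeros to cancel all of them when $a^2$ is about $j$, which gives $B^{2j}/j$ centres.

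\subsection{About distinct distances}

For the upper bound we must show that no configuration has far fewer distances than a lattice. Guth and Katz \cite{GK} proved that $N$ points in the plane determine at least $cN/\log N$ distinct distances. Our correlations are only required to be small, so many distinct distances could cluster near one zero. The following theorem rules this out.

\begin{theorem}\label{t:gk}
For every $\eps>0$ there are $A,C,c>0$ with the following property. Let $0<\delta\le1/2$, and let $P$ be a $\delta$-separated set of $N\ge2$ points in the closed unit disc. Then
\[
\#\big\{(p,q,p',q')\in P^4:\ \big||p-q|-|p'-q'|\big|\le2\delta^A\big\}\le CN^{3+\eps}.
\]
Consequently, $P$ determines at least $cN^{1-\eps}$ nonzero distances that are $\delta^A$-separated.
\end{theorem}

\begin{remark}
(i) Guth, Solomon and Wang \cite[Theorem 1.4]{GSW} obtain $c_\eps N^{1-\eps}$ distances with the much better separation $1/N$, for sets with $O(1)$ points in each disc of radius $N^{-1/2}$. Following the recent solution of Falconer's problem, Burstein, Iosevich and Yavicoli \cite[Theorem 13.2]{BIY} replace this spacing condition by a bound on a discrete energy. Theorem \ref{t:gk} has no such hypothesis, and no relation between $N$ and $\delta$. Its proof uses the reduction of Elekes and Sharir \cite{ES} and follows Guth's low degree partitioning argument \cite{Gu}. The new work lies in running that argument with approximate incidences, while losing only a bounded power in the precision.

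(ii) The idea of playing the zeros of a radial Fourier transform against distinct distances is due to Iosevich, Katz and Pedersen \cite{IKP}, who showed in this way that the ball has no orthogonal basis of exponentials. Iosevich and Mayeli \cite{IM} proved that certain approximately orthogonal families of exponentials have density zero. These papers use the known asymptotics of one particular transform. Here the window is arbitrary, and we know nothing about the position of the zeros.
\end{remark}

\subsection{Plan}

Section \ref{s:need} recalls the needlet construction and reduces the problem to covariances. Section \ref{s:gk}, which can be read independently, proves Theorem \ref{t:gk}. Section \ref{s:upper} proves the first parts of Theorems \ref{t:main} and \ref{t:rough}, and Section \ref{s:lower} proves the second parts.

\section{Needlet coefficients and their covariances}\label{s:need}

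We write $L=B^j$ and take $j$ large. Positive constants $c,C$ may depend on $B,b,f$ and on fixed exponents, but not on $j$ or on the centres. The relation $u\approx v$ means $cu\le v\le Cu$.

\subsection{Background}\label{ss:back}

A \emph{window} is a real function $b\in C^\infty$, supported in $[1/B,B]$, with $\sum_{j\ge0}b^2(uB^{-j})=1$ for $u\ge1$. For $g$ supported in $[1/B,B]$, put
\[
K_g(\theta)=L^{-2}\sum_lg(l/L)(l+\tfrac12)P_l(\cos\theta),
\]
where $P_l$ is the Legendre polynomial. Let $d(x,y)$ be the spherical distance. The needlet $\psi_\xi$ with centre $\xi$ is the positive multiple of $K_b(d(\cdot,\xi))$ with $\|\psi_\xi\|_2=1$. The usual definition has a different constant factor, which cancels when coefficients are standardized. By \cite{NPW} (see also \cite[Section 3.1]{DMP}), for every $\tau$ and $1\le p\le\infty$,
\begin{equation}\label{e:loc}
|\psi_\xi(x)|\le\frac{C_\tau L}{(1+Ld(x,\xi))^{\tau}},\qquad \|\psi_\xi\|_p\approx L^{1-2/p}.
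\end{equation}
The addition formula gives
\[
\int\psi_\xi\psi_{\xi'}\,dx=\rho_j(d(\xi,\xi')),\qquad \rho_j:=K_{b^2}/K_{b^2}(0),\qquad K_{b^2}(0)\approx1.
\]
Thus $\rho_j$ is a trigonometric polynomial of degree at most $BL$ with $\rho_j(0)=\|\rho_j\|_\infty=1$.

In a needlet frame, the centres are the nodes of a cubature formula of degree $2BL$ with weights $\approx L^{-2}$. For a small constant $c$, every maximal $c/L$-separated set carries such a formula \cite[Theorem 6.3.3]{DX}. Hence \emph{every $1/L$-separated set is contained in an admissible set of cubature points.}

We shall use Bernstein's inequality for trigonometric polynomials, as well as the inequalities
\begin{equation}\label{e:nik}
\|p\|_\infty\le CL\|p\|_2,\qquad\|\nabla p\|_\infty\le CL\|p\|_\infty,
\end{equation}
valid for spherical polynomials of degree at most $2BL$. Finally, if $u,v$ are tangent vectors at one point, of length at most $\vartheta\le1$, then
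\begin{equation}\label{e:exp}
0\le|u-v|-d(\exp u,\exp v)\le C\vartheta^2|u-v|.
\end{equation}

\subsection{From the distance $d_2$ to covariances}

Let $\mu_j(dx)=R_jf(x)\,dx$, $\hat N_j=N_j-\mu_j$ and $\sigma_\xi^2=\int\psi_\xi^2f\in[\zeta_1,\zeta_2]$. Then $\widetilde\beta_j=\int h\,d\hat N_j$, where $h=(\psi_\xi/(\sigma_\xi\sqrt{R_j}))_{\xi\in\Xi_j}$. Its covariance matrix is
\[
\Gamma_j(\xi,\xi')=\frac1{\sigma_\xi\sigma_{\xi'}}\int\psi_\xi\psi_{\xi'}f\,dx.
\]

\begin{lemma}\label{l:hold}
If $f$ is $\gamma$-H\"older, $0<\gamma\le1$, then
\[
\Big|\Gamma_j(\xi,\xi')-\frac{f(\xi)}{\sigma_\xi\sigma_{\xi'}}\rho_j(d(\xi,\xi'))\Big|\le\frac{CL^{-\gamma}}{(1+Ld(\xi,\xi'))^3}.
\]
\end{lemma}

\begin{proof}
By \eqref{e:loc}, $|f(x)-f(\xi)|\,|\psi_\xi(x)\psi_{\xi'}(x)|$ is at most
\[
CL^{2-\gamma}(1+Ld(x,\xi))^{-3}(1+Ld(x,\xi'))^{-3}.
\]
At each $x$, one of the two distances is at least $d(\xi,\xi')/2$. The other factor has integral $O(L^{-2})$.
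\end{proof}

Part (a) of the next statement is from \cite{DMP}. Part (b) shows that the covariance term cannot be avoided.

\begin{proposition}\label{p:red}
\textup{(a)} If $\Xi_j$ is $1/L$-separated, then
\[
d_2(\widetilde\beta_j,Z_j)\le\|\Gamma_j-I\|_\HS+C|\Xi_j|L/\sqrt{R_j}.
\]
\textup{(b)} If $R_j\ge L^2$ and $d_2(\widetilde\beta_j,Z_j)\to0$, then $\|\Gamma_j-I\|_\HS\to0$.
\end{proposition}

\begin{proof}
(a) By \cite[Theorem 3.3]{PZ},
\[
d_2(\widetilde\beta_j,Z_j)\le\|\Gamma_j-I\|_\HS+\frac{\sqrt{2\pi}}8\int\Big(\sum_\xi|h_\xi|\Big)^3d\mu_j.
\]
Separation and \eqref{e:loc} give $\sum_\xi|\psi_\xi|\le CL$ and $\|\psi_\xi\|_1\le C/L$, and the bound follows.

(b) Write $F=\widetilde\beta_j$. For any vector $u$, \eqref{e:nik} and $R_j\ge L^2$ give
\begin{equation}\label{e:sup}
\|u\cdot h\|_\infty^2\le C\int(u\cdot h)^2d\mu_j=Cu^T\Gamma_ju.
\end{equation}
Hence $E(u\cdot F)^4=3(u^T\Gamma_ju)^2+\int(u\cdot h)^4d\mu_j\le C(u^T\Gamma_ju)^2$. For any unit vectors $u_j$, the variables $u_j\cdot F$ converge in law to a standard Gaussian. Their variances are bounded, by the Paley--Zygmund inequality, and so tend to $1$, by uniform integrability. Therefore $\|\Gamma_j-I\|_{op}\to0$.

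Suppose that $m_j:=\|\Gamma_j-I\|_\HS\ge\eps$ along a subsequence, to which we restrict. Put $U=(\Gamma_j-I)/m_j$ and $Q(x)=x^TUx$. As $U$ has zero diagonal, $EQ(Z_j)=0$ and $EQ(F)=m_j$. Also $\operatorname{Var}Q(Z_j)=2$. With $k(x,y)=h(x)^TUh(y)$, the product formula for Poisson integrals gives
\[
\operatorname{Var}Q(F)=2\iint k^2\,d\mu_j\,d\mu_j+\int k(x,x)^2\mu_j(dx).
\]
The double integral equals $\operatorname{tr}(U\Gamma_jU\Gamma_j)\le\|\Gamma_j\|_{op}^2$. By \eqref{e:sup} with $u=Uh(x)$, the last integral is at most $C$ times the double one. So the variance is bounded, and
\begin{equation}\label{e:cf}
|Ee^{\ii tQ(F)}-e^{\ii tm_j}|+|Ee^{\ii tQ(Z_j)}-1|\le Ct^2.
\end{equation}

Let $0\le\chi\le1$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Since $\|U\|_{op}\le1$, the gradient and Hessian of $e^{\ii tQ(x)}\chi(|Ux|^2/M^2)$ are bounded in terms of $M$ alone for $|t|\le1$. Moreover $E|UF|^2$ and $E|UZ_j|^2$ are bounded. Thus
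\[
\sup_{|t|\le1}|Ee^{\ii tQ(F)}-Ee^{\ii tQ(Z_j)}|\le C_M\,d_2(F,Z_j)+CM^{-2},
\]
and the left side tends to zero. Taking $t=s/m_j$ in \eqref{e:cf}, with $0<s\le\eps$, we get $|e^{\ii s}-1|\le Cs^2/\eps^2$. This is false for small $s$.
\end{proof}

\section{A stable distinct distances theorem}\label{s:gk}

\subsection{Background: lines and surfaces}

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. As in \cite{GK,Gu}, attach to $p,p'\in\mathbb C$ the line
\[
\ell_{p,p'}(z)=\big(\tfrac12(1-\ii z)p+\tfrac12(1+\ii z)p',\ z\big),\qquad z\in\mathbb R.
\]
Let $\cL$ be the set of the $N^2$ lines with $p,p'\in P$. They have speed at most $\sqrt2$. A point $x=(w,z)$ with $|z|\le1$ is \emph{$\eta$-incident} to $\ell$ if $|x-\ell(z)|\le\eta$. For $\eta\le1$, all such points lie in the closed ball $\Omega$ of radius $3$.

Since $|\ell_{p,p'}(z)-\ell_{p,q'}(z)|\ge|p'-q'|/2$, a point is $\eta$-incident to at most $N$ lines of $\cL$ when $\eta<\delta/4$. Now let $\eta\le c\delta^2$, with $c$ a small absolute constant. If two points at distance at least $\delta$ are $\eta$-incident to one line, then their heights $z$ differ by at least $\delta/2$. Moreover,
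\begin{equation}\label{e:two}
\text{two points at distance $\ge\delta$ are $\eta$-incident to at most one common line of $\cL$.}
\end{equation}
Indeed, the difference of two such lines would be an affine function of $z$ with coefficients $O(\eta/\delta)$, which contradicts the separation of $P$.

We use four known results about real polynomials in three variables and semialgebraic functions.

\medskip\noindent\emph{(Partitioning \cite[Theorem 4.1]{GK})} For a finite set $X\subset\mathbb R^3$ and $D\ge1$, there is a nonzero polynomial $G$ of degree at most $D$ such that each component of $\{G\ne0\}$ contains at most $C_0D^{-3}|X|$ points of $X$. Here $C_0\ge1$ is absolute.

\medskip\noindent\emph{(B\'ezout \cite[Theorem 1.3]{Gu})} Two nonzero polynomials of degree at most $D$ with no common factor vanish together on at most $D^2$ lines.

\medskip\noindent\emph{(Non-clustering \cite[Lemma 4.5 and the discussion before it]{Gu})} If $G$ is irreducible of degree at most $D$, there is at most one $p\in\mathbb C$ such that $G$ vanishes on $2D^2$ or more of the lines $\ell_{p,p'}$, $p'\in\mathbb C$.

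\medskip\noindent\emph{({\L}ojasiewicz \cite[Corollary 2.6.7]{BCR})} If $u,v\ge0$ are continuous semialgebraic functions on a compact semialgebraic set, and $u=0$ implies $v=0$, then $v\le Cu^{\theta}$ for some $C,\theta>0$.

\subsection{A technical result}

We need a substitute for the irreducible components of a surface that tolerates small errors. Fix integers $D,m\ge2$, then a number $\kappa$ that is large in terms of $D$, and set
\[
\delta_k=\delta^{\kappa^k}\quad(k\ge0),\qquad k_e=e(m+3)\quad(1\le e\le D).
\]
Since $\delta_{k+1}=\delta_k^\kappa$ and $\delta_k\le1/2$, constants that depend on $D$ can be absorbed by increasing $\kappa$. From now on, \emph{incident} means $\delta_{k_D+1}$-incident.

Let $\cU_e$ be the set of polynomials of degree at most $e$ with $\|G\|:=\sup_\Omega|G|=1$. They are $C_D$-Lipschitz on $\Omega$. An element of $\cU_e$ always carries the label $e$. For $e\ge2$, let $\iota(G)$ be the distance from $G\in\cU_e$ to the set
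\[
\big\{G'G''/\|G'G''\|:\ G'\in\cU_{e'},\ G''\in\cU_{e-e'},\ 0<e'<e\big\}.
\]
For $e=1$, put $\iota(G)=1$. If $\iota(G)>0$ and $G$ has a zero, then $G$ is irreducible of degree exactly $e$. Call $G\in\cU_e$ a \emph{sheet} if $\iota(G)\ge\delta_{k_e-m-2}$. Write $\|G\|_\ell=\sup_{|z|\le1}|G(\ell(z))|$, and define
\[
W(G)=\{x\in\Omega:|G(x)|\le\delta_{k_e}\},\qquad
S^a(G)=\{\ell\in\cL:\|G\|_\ell\le\delta_{k_e-1-a}\}\quad(0\le a\le m).
\]
We call $W(G)$ the \emph{wall} of $G$. Note that $S^0(G)\subset\dots\subset S^m(G)$.

\begin{lemma}\label{l:sheet}
Let $G\in\cU_e$, $1\le e\le D$.
\begin{enumerate}
\item[(a)] $W(G)$ is covered by the walls of at most $e$ sheets.
\item[(b)] A line of $\cL$ that is incident to $D+1$ points of $W(G)$, mutually at distance at least $\delta$, belongs to $S^0(G)$.
\item[(c)] If $G$ is a sheet, then $|S^m(G)|\le3D^2N$.
\item[(d)] If $G$ is a sheet, $G'\in\cU_e$, $a<m$ and $|S^a(G)\cap S^a(G')|>D^2$, then $S^a(G')\subset S^{a+1}(G)$.
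\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $G$ is not a sheet, then $e\ge2$ and $G$ is within $\delta_{k_e-m-2}$ of some $G'G''/\|G'G''\|$. As $\|G'G''\|\le1$, on $W(G)$ we have $|G'G''|\le2\delta_{k_e-m-2}\le\delta_{k_{e-1}}^2$. Hence $W(G)\subset W(G')\cup W(G'')$, and we conclude by induction on $e$.

(b) The polynomial $G(\ell(z))$ has modulus at most $2\delta_{k_e}$ at $D+1$ heights that are $\delta/2$-separated. Lagrange interpolation gives $\|G\|_\ell\le C_D\delta^{-D}\delta_{k_e}\le\delta_{k_e-1}$.

(c) Consider all tuples made of $G\in\cU_e$ and of points $p_i$, $p'_{in}$ of the closed unit disc, where $i=1,2$ and $1\le n\le2D^2$. On this compact set, put
\[
u=\max_{i,n}\|G\|_{\ell_{p_i,p'_{in}}},\qquad v=\iota(G)\,|p_1-p_2|\min_{i,\,n\ne n'}|p'_{in}-p'_{in'}|.
\]
Both functions are continuous and semialgebraic. By non-clustering, $u=0$ implies $v=0$. So $v\le Cu^\theta$, with $C,\theta$ depending only on $D$. Let $k=k_e-m-2$. Suppose that two points $p\in P$ each gave $2D^2$ lines $\ell_{p,p'}\in S^m(G)$. We would then have a tuple with $v\ge\delta_k^3$ and $u\le\delta_k^\kappa$, which is impossible for large $\kappa$. Hence $|S^m(G)|\le N+2D^2N$.

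(d) Now consider tuples made of $G,G'\in\cU_e$ and of $D^2+1$ lines $\ell_{p,p'}$ with $p,p'$ in the disc. Let $u$ be the maximum of $\|G\|_\ell$ and $\|G'\|_\ell$ over these lines. Let $s$ be the least distance between their parameters $(p,p')$, and put $v=\iota(G)\,s\min_\pm\|G\pm G'\|$. If $u=0$ and $\iota(G)s>0$, then $G$ divides $G'$ by B\'ezout's theorem, so $G'=\pm G$. Again, therefore, $v\le Cu^\theta$. With $k=k_e-2-a$, the hypotheses give a tuple with $\iota(G)\ge\delta_k$, $s\ge\delta_k$ and $u\le\delta_k^\kappa$. Thus
\[
\min_\pm\|G\pm G'\|\le C\delta_k^{\kappa\theta-2}\le\delta_k/2.
\]
For $\ell\in S^a(G')$, it follows that $\|G\|_\ell\le\delta_{k+1}+\delta_k/2\le\delta_k$.
\end{proof}

\subsection{Rich points}

\begin{proposition}\label{p:rich}
For every $\eps>0$ there are $A_0\ge1$ and $C$ such that the following holds for all $\delta$ and $P$ as in Theorem \ref{t:gk}. If $X$ is $\delta$-separated, and each of its points is $\delta^{A_0}$-incident to at least $r\ge2$ lines of $\cL$, then $|X|\le CN^{3+\eps}r^{-2}$.
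\end{proposition}

\begin{proof}
Take $D\ge C_0$ and $A_0=\kappa^{k_D+1}$. Write $U\lessapprox V$ if $U\le C_{D,m}N^{C/\log D+C/m}V$ with $C$ absolute. It suffices to prove $|X|\lessapprox N^3r^{-2}$, and then to choose $D$ and $m$ large. We may assume $r\le N$, and hence also $|X|>r$. By \eqref{e:two}, $|X|\le N^4$.

Put $\alpha=C_0D^{-3}$, and let $T\ge1$ be the least integer with $\alpha^T|X|\le r/4$. Then $T\le1+C\log N/\log D$. So $T$, $D^{T/m}$ and the $T$-th power of any absolute constant are all $\lessapprox1$, and
\begin{equation}\label{e:T}
(2D)^T\lessapprox(|X|/r)^{1/3}.
\end{equation}

\emph{Step 1: a tree of cells.} The nodes of the tree are subsets of $X$, and the root is $X$, at depth $0$. For a node $\tau$ of depth $t(\tau)<T$, choose a partitioning polynomial $G_\tau\in\cU_D$ for $\tau$. The children of $\tau$ are the nonempty intersections of $\tau\setminus W(G_\tau)$ with the components of $\{G_\tau\ne0\}$. Fix also at most $D$ sheets whose walls cover $W(G_\tau)$, and call them the sheets of $\tau$.

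Let $\cL_\tau$ be the set of lines incident to some point of $\tau$. By the Lipschitz bound, a line incident to $x\notin W(G_\tau)$ meets the component that contains $x$. A line meets at most $D+1$ components. Therefore
\begin{equation}\label{e:tree}
|\tau|\le\alpha^{t(\tau)}|X|,\qquad\sum_{t(\tau)=t}|\cL_\tau|\le(2D)^tN^2.
\end{equation}
Set
\[
\Lambda_t=4(T+1)(2D\alpha)^tN^2,\qquad h_t=3D^2\Lambda_t^{1/2}.
\]
Call $\tau$ \emph{crowded} if $|\cL_\tau|>\Lambda_{t(\tau)}$. By \eqref{e:tree}, the crowded nodes of all depths together contain at most $|X|/4$ points. We also have $h_{t-1}\le Dh_t$ and
\begin{equation}\label{e:sum}
\sum_\tau|\cL_\tau|\,h_{t(\tau)}\le6D^2\sqrt{T+1}\sum_{t\le T}(8C_0)^{t/2}N^3\lessapprox N^3.
\end{equation}

\emph{Step 2: counting points.} Let $\tau$ have depth $T$. Counting incidences by means of \eqref{e:two} gives $r|\tau|\le|\cL_\tau|+|\tau|^2$. Since $|\tau|\le r/4$, we get $|\tau|\le2|\cL_\tau|/r$.

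Every point that does not reach depth $T$ lies in $\tau\cap W(G)$, for some node $\tau$ and some sheet $G$ of $\tau$. By Lemma \ref{l:sheet}(b), at most $2D|\cL_\tau|/r$ points of $\tau\cap W(G)$ are incident to $r/2$ or more lines outside $S^0(G)$. Each of the others is incident to more than $r/2$ lines of $S^0(G)\cap\cL_\tau$. It thus yields at least $r^2/8$ ordered pairs of distinct such lines, and each pair determines the point.

Call $(\tau,G)$ \emph{admissible} if $G$ is a sheet of $\tau$ and no ancestor of $\tau$ is crowded. Here and below, $\tau$ counts as one of its own ancestors. Let $E$ be the number of ordered pairs of lines that lie together in $S^0(G)\cap\cL_\tau$ for some admissible $(\tau,G)$. Summing over the tree, we have shown that
\[
\tfrac34|X|\le4D^2(2D)^TN^2/r+8E/r^2.
\]
By \eqref{e:T}, it remains to prove that $E\lessapprox N^3$.

\emph{Step 3: counting pairs.} Say that a set of lines $S$ is \emph{heavy} at a node $\sigma$ if $|S\cap\cL_\sigma|>h_{t(\sigma)}$. By \eqref{e:sum}, the $(\tau,G)$ for which $S^0(G)$ is not heavy at $\tau$ contribute $\lessapprox N^3$ to $E$.

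For any other admissible $(\tau,G)$, let $t_a$ be the least depth of an ancestor of $\tau$ at which $S^a(G)$ is heavy. By Lemma \ref{l:sheet}(c), no $S^a(G)$ is heavy at the root. So $T\ge t_0\ge\dots\ge t_m\ge1$, and there is $a<m$ with $t_a-t_{a+1}\le T/m$. Let $\sigma$ be the ancestor of depth $t=t_a$. Since $S^{a+1}(G)$ is not heavy at the ancestor of depth $t_{a+1}-1$,
\begin{equation}\label{e:heavy}
|S^a(G)\cap\cL_\sigma|>h_t,\qquad|S^{a+1}(G)\cap\cL_\sigma|\le D^{T/m+1}h_t.
\end{equation}

Group these $(\tau,G)$ according to $\sigma$, $a$ and the label $e$ of $G$. Within one group, choose a maximal family of sheets $G_1,\dots,G_\nu$ such that any two of the sets $S^a(G_i)$ share at most $D^2$ lines. Put $\Sigma=\sum_i|S^a(G_i)\cap\cL_\sigma|\ge\nu h_t$. As $\sigma$ is not crowded, $h_t^2\ge9D^4|\cL_\sigma|$. The Cauchy--Schwarz inequality gives
\[
\Sigma^2\le|\cL_\sigma|(\Sigma+\nu^2D^2)\le|\cL_\sigma|\Sigma+\Sigma^2/9,
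\]
so $\nu\le2|\cL_\sigma|/h_t$. By maximality and Lemma \ref{l:sheet}(d), each $(\tau,G)$ of the group satisfies $S^0(G)\cap\cL_\tau\subset S^{a+1}(G_i)\cap\cL_\sigma$ for some $i$. By \eqref{e:heavy}, the contribution of the group to $E$ is at most
\[
\nu D^{2T/m+2}h_t^2\lessapprox|\cL_\sigma|h_t.
\]
There are at most $mD$ groups for each $\sigma$, so \eqref{e:sum} gives $E\lessapprox N^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gk}]
Let $n=\lceil1/\eps\rceil$, $\eta_n=\delta^4$, and $\eta_k=(\eta_{k+1}/4)^{A_0}$ for $0\le k<n$. Choose $A=A(\eps)$ so that $2\delta^A\le\eta_0$ for all $\delta\le1/2$.

Among the quadruples in the statement, only $N^2$ have $p=q$ or $p'=q'$. For the others we may assume, at the cost of a factor $2$ for exchanging $p'$ and $q'$, that the angle between $p-q$ and $q'-p'$ is at most $\pi/2$. Then $(1-\ii z)(p-q)$ and $(1+\ii z)(q'-p')$ have the same argument for some $z\in[-1,1]$. The point $x=\ell_{p,p'}(z)$ is therefore $\eta_0$-incident to both $\ell_{p,p'}$ and $\ell_{q,q'}$. These two lines are distinct, and they determine the quadruple.

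Let $r_k(x)$ be the number of lines that are $\eta_k$-incident to $x$. Since $2\le r_0(x)\le\dots\le r_n(x)\le N$, there is $k<n$ with $r_{k+1}(x)\le N^\eps r_k(x)$. Sort the quadruples into $O(\log N)$ classes, according to $k$ and to the power of two $r$ with $r\le r_k(x)<2r$.

For one class, let $X$ be a maximal $\eta_{k+1}/4$-separated subset of the corresponding points $x$. Proposition \ref{p:rich}, with $\eta_{k+1}/4$ in place of $\delta$, gives $|X|\le CN^{3+\eps}r^{-2}$. The two lines of any quadruple of the class are $\eta_{k+1}$-incident to a common point of $X$, because $\eta_0+(1+\sqrt2)\eta_{k+1}/4\le\eta_{k+1}$. So the class has at most $|X|(2rN^\eps)^2\le CN^{3+3\eps}$ elements. Renaming $\eps$ proves the first assertion.

For the second, take a maximal $\delta^A$-separated set $\mathcal D$ of nonzero distances. Assign each pair $p\ne q$ to an element of $\mathcal D$ within $\delta^A$ of $|p-q|$. By Cauchy--Schwarz, $N^2(N-1)^2\le|\mathcal D|\cdot CN^{3+\eps}$.
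\end{proof}

\section{Upper bounds on the dimension}\label{s:upper}

\subsection{Two technical results}

\begin{lemma}\label{l:interp}
Let $F:\mathbb R\to\mathbb R$ satisfy $F(0)=1$ and $|F^{(k)}|\le1$ for all $k\ge0$. Let $r\ge1$ and $M=\lceil6r\rceil$. If $x_0<\dots<x_M$ are $h$-separated points of $[-r,r]$, then $\max_i|F(x_i)|\ge h^M/2$.
\end{lemma}

\begin{proof}
Interpolate $F$ at these points and evaluate at $0$. The $i$-th Lagrange basis polynomial has modulus at most $r^M/(h^Mi!(M-i)!)$ there. These bounds add up to $(2r/h)^M/M!\le h^{-M}$. The remainder is at most $r^{M+1}/(M+1)!\le1/2$.
\end{proof}

\begin{proposition}\label{p:coh}
For every $\eps>0$ there is $C_\eps$ with the following property. Let $\rho$ be a real trigonometric polynomial of degree at most $\Lambda$ with $\rho(0)=\|\rho\|_\infty=1$, and let $1\le n\le\log\Lambda$. If $\Xi\subset\Sp$ and $|\rho(d(\xi,\xi'))|\le e^{-n}$ for all distinct $\xi,\xi'\in\Xi$, then
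\[
|\Xi|\le C_\eps\Lambda^2n^{-1+\eps}.
\]
\end{proposition}

\begin{proof}
By Bernstein's inequality, $F(x)=\rho(x/\Lambda)$ satisfies the hypotheses of Lemma \ref{l:interp}. In particular, $\Xi$ is $1/(2\Lambda)$-separated and $|\Xi|\le C\Lambda^2$. So we may assume that $\eps<1/2$ and that $n$ is large in terms of $\eps$.

Put $r=n^{1-\eps}$. By averaging, some cap of radius $r/(2\Lambda)$ contains $N\ge c|\Xi|r^2/\Lambda^2$ points of $\Xi$. We claim that $N\le Cn$, and may assume $N\ge2$. Pull these points back by the exponential map at the centre of the cap, and dilate by $\Lambda/r$. This gives a $\delta$-separated subset $P$ of the unit disc, with $\delta=1/(2r)$. By \eqref{e:exp}, each distance of $P$ exceeds the corresponding number $\Lambda d(\xi,\xi')/r$ by a nonnegative amount that is at most
\[
Cr^2/\Lambda^2\le Cn^2e^{-2n}\le\delta^A/2=:h,
\]
where $A$ is as in Theorem \ref{t:gk}. That theorem therefore provides $cN^{1-\eps}$ numbers $\Lambda d(\xi,\xi')\in[0,r]$ that are $h$-separated. At all of them, $|F|\le e^{-n}$.

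With $M=\lceil6r\rceil$ we have $M\log(1/h)=O(n^{1-\eps}\log n)$, so $e^{-n}<h^M/2$. By Lemma \ref{l:interp}, $cN^{1-\eps}\le M$, which proves the claim. Hence $|\Xi|\le C\Lambda^2n/r^2=C\Lambda^2n^{-1+2\eps}$, and we rename $\eps$.
\end{proof}

\subsection{A fixed density}

\begin{proof}[Proof of Theorem \ref{t:main}\textup{(i)}]
By Proposition \ref{p:red}(b), $\|\Gamma_j-I\|_\HS\to0$. We shall use only the much weaker bound
\begin{equation}\label{e:weak}
\|\Gamma_j-I\|_\HS\le L^{1-\eta},\qquad\text{for a fixed }\eta\in(0,1).
\end{equation}
We may assume $|\Xi_j|\ge L^2/j$. At least half of the rows of $\Gamma_j-I$ then have squared norm at most $2jL^{-2\eta}$. Let $\Xi$ be the set of the corresponding centres, and let $\gamma$ be a H\"older exponent of $f$. For distinct $\xi,\xi'\in\Xi$ and large $j$, Lemma \ref{l:hold} gives
\[
|\rho_j(d(\xi,\xi'))|\le C(\sqrt j\,L^{-\eta}+L^{-\gamma})\le e^{-n},\qquad n=\tfrac12\min(\eta,\gamma)\log L.
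\]
Since $n\approx j$, Proposition \ref{p:coh} with $\Lambda=BL$ concludes the proof.
\end{proof}

\begin{remark}
Beyond the threshold, the covariance term is far from small. If $|\Xi_j|\ge B^{2j}j^{-1+\eps}$, then \eqref{e:weak} fails for every $\eta$ and all large $j$, so that $\|\Gamma_j-I\|_\HS\ge B^{(1-o(1))j}$. Note also that, for uniform $f$, we used only that the $\psi_\xi$ are rotations of one real radial polynomial of degree at most $B^{j+1}$. In that case the bound also covers windows that depend on $j$.
\end{remark}

\subsection{Unknown rough densities}

\begin{proof}[Proof of Theorem \ref{t:rough}\textup{(i)}]
We first show that nearby needlets overlap. There is $C_1$ such that, for $1\le r\le L$,
\begin{equation}\label{e:overlap}
d(\xi,\xi')\le r/L\quad\Longrightarrow\quad\|\psi_\xi\psi_{\xi'}\|_2\ge Le^{-C_1r}.
\end{equation}
Parametrize a great circle through $\xi$ and $\xi'$ so that $x/(BL)$ is the arc length from $\xi$. Each of the two needlets is radial, so by \eqref{e:loc} it attains its maximal modulus on this circle within distance $C/L$ of its centre. Divide its restriction to the circle by its value at such a point. We obtain functions $F_1,F_2$ of $x$, with all derivatives bounded by $1$. Each of them equals $1$ somewhere in $[-r',r']$, where $r'=Cr\ge1$.

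Let $M=\lceil12r'\rceil$, and take $2M+1$ equally spaced points in $[-r',r']$, with spacing $r'/M\ge1/13$. By Lemma \ref{l:interp} with radius $2r'$, each $|F_i|$ is less than $13^{-M}/2$ at no more than $M$ of these points. So at some point both are at least $13^{-M}/2$. Hence $\|\psi_\xi\psi_{\xi'}\|_\infty\ge cL^213^{-2M}$, and \eqref{e:nik} gives \eqref{e:overlap}.

Now take $r=(1-\gamma)(\log L)/(2C_1)\approx j$. At most $CL^2/j^2$ points of $\Xi_j$ have no other point of $\Xi_j$ within distance $r/L$. If the conclusion of the theorem fails, then for infinitely many $j$ at least $L^2/j^2$ points have such a neighbour. For these $j$,
\[
\sum_{\xi\ne\xi'}\|\psi_\xi\psi_{\xi'}\|_2^2\ge L^{3+\gamma}j^{-2}.
\]
Consider the operators $T_jg=(\int\psi_\xi\psi_{\xi'}g)_{\xi\ne\xi'}$ from the H\"older space $C^\gamma(\Sp)$ to $\ell^2$. Let $g$ be a standard Gaussian element of the space of polynomials of degree at most $2BL$, with the $L^2$ inner product. This space contains the products $\psi_\xi\psi_{\xi'}$, so $E|T_jg|^2$ equals the sum above. By \eqref{e:nik}, $\|g\|_\infty$ is at most twice the maximum of $|g|$ over a fixed set of $O(L^2)$ points, at each of which $g$ has variance $O(L^2)$. Thus
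\[
E\|g\|_{C^\gamma}^2\le CL^{2\gamma}E\|g\|_\infty^2\le CjL^{2+2\gamma}.
\]
It follows that $\|T_j\|^2\ge cL^{1-\gamma}j^{-3}$ for infinitely many $j$.

By the uniform boundedness principle, $\sup_j|T_jg|=\infty$ for some $g\in C^\gamma$. This $g$ is a linear combination of two $\gamma$-H\"older densities, so $\sup_j|T_jf|=\infty$ for one of them. For that density, $\|\Gamma_j-I\|_\HS\ge|T_jf|/\zeta_2$ is unbounded, which contradicts Proposition \ref{p:red}(b).
\end{proof}

\section{Attaining the bounds}\label{s:lower}

\subsection{A technical result}

Let $\omega(u)=u/\log^2(e^4+u)$ for $u\ge0$. This function is increasing and subadditive, and $\omega'(u)\ge1/(2\log^2(e^4+u))$. Let $\cG$ be the class of compactly supported real functions such that, for some $C$,
\[
\|g^{(k)}\|_\infty\le C^{k+1}k!\log^{2k}(e+k),\qquad k\ge0.
\]
By integration by parts and Fourier inversion, this is equivalent to $|\hat g(v)|\le Ce^{-c\omega(|v|)}$ for some $c,C$. The class contains nonnegative bump functions supported in any given interval. The derivative bounds are preserved by products and by composition with analytic functions; see \cite[Section 3]{IPX}. Define the Hankel transform
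\[
Hg(r)=\int_0^\infty g(u)J_0(ru)\,u\,du.
\]
The first estimate below is of the type proved in \cite{IPX}, and the second is a form of Hilb's formula.

\begin{lemma}\label{l:kernel}
If $g\in\cG$ is supported in $[1/B,B]$, then
\[
|K_g(\theta)|\le Ce^{-c\omega(L\theta)}\quad(0\le\theta\le\pi),\qquad
|K_g(r/L)-Hg(r)|\le C/L\quad(0\le r\le\sqrt L).
\]
\end{lemma}

\begin{proof}
We use the Dirichlet--Mehler formulas \cite[Section 4.8]{Sz}: for $0<\theta<\pi$,
\[
P_l(\cos\theta)=\frac2\pi\int_\theta^\pi\frac{\sin((l+\frac12)\phi)\,d\phi}{\sqrt{2\cos\theta-2\cos\phi}}
=\frac2\pi\int_0^\theta\frac{\cos((l+\frac12)\phi)\,d\phi}{\sqrt{2\cos\phi-2\cos\theta}}.
\]
Let $S(\phi)=L^{-2}\sum_lg(l/L)(l+\frac12)\sin((l+\frac12)\phi)$. Poisson summation gives $|S(\phi)|\le Ce^{-c\omega(L\phi)}$ on $[0,\pi]$. The substitution $y=\sin^2(\phi/2)$ shows that
\[
\frac2\pi\int_\theta^\pi\frac{\sin(\theta/2)}{\sin(\phi/2)}\,\frac{d\phi}{\sqrt{2\cos\theta-2\cos\phi}}=1.
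\]
Hence $|K_g(\theta)|\le\sup_{\theta\le\phi\le\pi}(\phi/\theta)|S(\phi)|$. This gives the first estimate, with a smaller $c$, when $L\theta\ge1$. It is trivial when $L\theta<1$.

For $\phi\le\theta\le1$ we have $2\cos\phi-2\cos\theta=(\theta^2-\phi^2)(1+O(\theta^2))$. The second formula therefore gives $P_l(\cos\theta)=J_0((l+\frac12)\theta)+O(\theta^2)$, uniformly in $l$. Insert this in $K_g(r/L)$, and replace $g(l/L)$ by $g((l+\frac12)/L)$. The total error is $O(1/L)$. What remains is the midpoint rule for $Hg(r)$ with step $1/L$, whose error is $O((1+r^2)/L^2)$.
\end{proof}

\subsection{A window with prescribed zeros}

Put $r_m=4^m/m^3$ and
\[
\cN_m=\{2^m\sqrt k:\ k=1,2,\dots\}\cap(0,r_m].
\]
This set contains all nonzero distances up to $r_m$ of the lattice $2^m\mathbb Z^2$.

\begin{proposition}\label{p:window}
There are a nonnegative window $b\in\cG$ and an integer $m_0$ such that $H(b^2)$ vanishes on $\cN=\bigcup_{m\ge m_0}\cN_m$.
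\end{proposition}

\begin{proof}
We take $m_0$ large. The constants below do not depend on it.

\emph{Step 1: the set $\cN$ is sparse.} Its elements are at least $2^{m_0}$. Let $s<s'$, with $s\in\cN_{m_1}$ and $s'\in\cN_{m_2}$, and put $m=\min(m_1,m_2)$. Then $s\le r_m$ and $s'^2-s^2\ge4^m$, so $s'\ge s+m^3/3$. With the lower bound on $\omega'$, this gives
\begin{equation}\label{e:gap}
s'-s\ge m_0,\qquad\omega(s')-\omega(s)\ge cm_0.
\end{equation}

\emph{Step 2: perturbing a window.} Let $\nu$ be the distribution function of a bump in $\cG$ with integral one and support in $[1/B,1]$. Then $b_0(u)=\sin(\frac\pi2\nu(u))\cos(\frac\pi2\nu(u/B))$ is a window in $\cG$. Fix a nondegenerate compact interval $\mathcal I\subset(1/B,1)$ on which $1/4\le b_0^2\le3/4$. The same bounds hold on $B\mathcal I$. If $g\in\cG$ is supported in $\mathcal I$ and $\|g\|_\infty\le1/8$, then
\[
b(u)=\big(b_0^2(u)+g(u)-g(u/B)\big)^{1/2}
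\]
is again a window in $\cG$. Indeed, the added terms telescope in the partition of unity, and the radicand is at least $1/8$ on $\mathcal I\cup B\mathcal I$. So we must solve
\begin{equation}\label{e:solve}
Hg(r)-B^2Hg(Br)=-H(b_0^2)(r),\qquad r\in\cN.
\end{equation}

\emph{Step 3: building blocks.} Take $\chi\in\cG$ supported in $\mathcal I$ with $\int\chi(u)u^{-1/2}du=\sqrt{2\pi}$, and put $g_s(u)=\chi(u)u^{-1}\cos(su-\pi/4)$. The expansion $J_0(x)=\sqrt{2/(\pi x)}\cos(x-\pi/4)+O(x^{-3/2})$ shows that
\begin{equation}\label{e:diag}
\sqrt s\,Hg_s(s)\to1\qquad(s\to\infty).
\end{equation}
The Mehler--Sonine integral $J_0(x)=\frac2\pi\int_1^\infty\sin(xv)(v^2-1)^{-1/2}dv$ converges locally uniformly in $x>0$. For smooth $\varphi$ supported in $[1/B,B]$, it gives
\[
\sqrt r\,|H\varphi(r)|\le\int_r^\infty\Big|\int\varphi(u)\,u\sin(uv)\,du\Big|\,\frac{dv}{\sqrt{v-r}}.
\]
For a fixed small $a>0$, the inner integral is $O(e^{-4a\omega(|v-s|)})$ when $\varphi=g_s$, and $O(e^{-4a\omega(v)})$ when $\varphi=b_0^2$. Hence
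\begin{equation}\label{e:off}
\sqrt r\,|Hg_s(r)|\le Ce^{-2a\omega((r-s)_+)},\qquad\sqrt r\,|H(b_0^2)(r)|\le Ce^{-2a\omega(r)}.
\end{equation}

\emph{Step 4: interpolation.} For $g=\sum_{s\in\cN}y_sg_s$, equation \eqref{e:solve} reads
\[
\sum_sM_{rs}y_s=-\sqrt r\,H(b_0^2)(r),\qquad M_{rs}=\sqrt r\,\big(Hg_s(r)-B^2Hg_s(Br)\big).
\]
By \eqref{e:diag} and \eqref{e:off}, $M_{rr}\to1$ as $r\to\infty$, and $|M_{rs}|\le Ce^{-2a\omega((r-s)_+)}$. Give sequences the norm $\sup_s|y_s|e^{a\omega(s)}$. By the subadditivity of $\omega$, the operator norm of $M-I$ is at most
\[
\sup_{r\in\cN}\Big(|M_{rr}-1|+C\sum_{s<r}e^{-a\omega(r-s)}+C\sum_{s>r}e^{-a(\omega(s)-\omega(r))}\Big).
\]
By \eqref{e:gap}, this is at most $1/2$ for large $m_0$. The system thus has a solution with $|y_s|\le Ce^{-a\omega(s)}$. Then $\|g\|_\infty\le C\sum_{s\in\cN}e^{-a\omega(s)}\le1/8$ for large $m_0$. Finally, for a small $c\le a/2$, subadditivity gives
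\[
|\hat g(v)|\le C\sum_{s\in\cN}e^{-a\omega(s)}e^{-c\omega(||v|-s|)}\le Ce^{-c\omega(|v|)}.
\]
So $g\in\cG$, as required.
\end{proof}

\subsection{The centres}

The sphere contains no lattice, so we use small lattice patches and leave gaps between them. Let $b$ be the window of Proposition \ref{p:window}.

\begin{proof}[Proof of Theorem \ref{t:main}\textup{(ii)}]
Let $m\ge m_0$ be large, with $r_m\le L^{1/4}$, and put $\vartheta=r_m/L$. Choose a maximal $2\vartheta$-separated subset of $\Sp$. In the tangent plane at each of its points, take the vectors of length at most $\vartheta/2$ in a square lattice of spacing $2^m/L$, and map them to the sphere by the exponential map. We call each image a \emph{patch}, and let $\Xi_j$ be the union of the patches.

There are $\approx\vartheta^{-2}$ patches, each with $\approx r_m^24^{-m}=4^mm^{-6}$ points. So $|\Xi_j|\approx L^24^{-m}$. Points of different patches are at distance at least $\vartheta$. For distinct points of one patch, \eqref{e:exp} gives
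\[
Ld(\xi,\xi')=s+O(r_m^3/L^2)=s+O(1/L)\qquad\text{for some }s\in\cN_m.
\]
In particular, $\Xi_j$ is $1/L$-separated, and so it can be completed to a set of cubature points. The function $H(b^2)$ is Lipschitz and vanishes on $\cN_m$. Lemma \ref{l:kernel} therefore gives, for $\xi\ne\xi'$,
\begin{equation}\label{e:corr}
|\rho_j(d(\xi,\xi'))|\le
\begin{cases}C/L&\text{within one patch,}\\ Ce^{-c\omega(r_m)}&\text{between different patches.}\end{cases}
\end{equation}

Now let $m$ be the least integer with $4^m\ge j\log^6j$. Then $m\approx\log j$, $r_m\approx j\log^3j$ and $\omega(r_m)\approx j\log j$. So $e^{-c\omega(r_m)}\le L^{-3}$ for large $j$. If $f$ is Lipschitz, \eqref{e:corr} and Lemma \ref{l:hold} with $\gamma=1$ give
\[
\|\Gamma_j-I\|_\HS^2\le C|\Xi_j|\frac{4^m}{m^6}L^{-2}+C|\Xi_j|^2L^{-6}+CL^{-2}\sum_{\xi\ne\xi'}(1+Ld(\xi,\xi'))^{-6}.
\]
By separation, the last sum is $O(|\Xi_j|)$. The right side is thus $O(m^{-6}+L^{-2}+4^{-m})=O(\log^{-6}j)$, and Proposition \ref{p:red}(a) concludes the proof.
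\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rough}\textup{(ii)}]
Let $r=j\log^3j$, and let $\Xi_j$ be a maximal $r/L$-separated set, so that $|\Xi_j|\approx L^2/r^2$. Let $\xi\ne\xi'$. By Lemma \ref{l:kernel}, at every point of the sphere one of $|\psi_\xi|$, $|\psi_{\xi'}|$ is at most $CLe^{-c\omega(r/2)}$. Since both have integral $O(1/L)$, we get $|\Gamma_j(\xi,\xi')|\le Ce^{-c\omega(r/2)}\le L^{-3}$ for any density and all large $j$. Now apply Proposition \ref{p:red}(a).
\end{proof}

\begin{remark}
The centres in Theorem \ref{t:main}(ii) have minimal distance $\approx|\Xi_j|^{-1/2}$. They therefore satisfy the spacing condition under which \eqref{e:dmp} is proved in \cite{DMP}.
\end{remark}

\begin{remark}
Our estimates also describe what happens when a fixed proportion of the coefficients is kept. Let $f$ be uniform, fix a small $\alpha>0$, and let $j$ be large. By Proposition \ref{p:coh}, for any window, any $\alpha B^{2j}$ coefficients include two whose correlation has modulus at least $\exp(-C_\eps\alpha^{-1-\eps})$. For the window of Proposition \ref{p:window}, \eqref{e:corr} with $4^m\approx1/\alpha$ gives that many coefficients with all correlations at most $C\exp(-c\alpha^{-1}/\log^5(1/\alpha))$ in modulus. The best possible correlation level is thus $\exp(-\alpha^{-1+o(1)})$ as $\alpha\to0$, although neighbouring centres are only about $\alpha^{-1/2}$ wavelengths apart.
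\end{remark}

\begin{remark}
We have not determined the factor $j^{o(1)}$ in Theorem \ref{t:main}. The lower bound is proved only for a specially designed window, and we do not know the largest dimension for the windows in common use.
\end{remark}

\end{document}
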